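\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumptions}
\newcommand{\E}{{\sf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}

\begin{document}
\title{On the saddle points that attract the EM algorithm\\ in Gaussian mixtures with a common covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is commonly stated that a small random perturbation drives the EM algorithm away from a saddle point of the likelihood. We show that this is false for Gaussian mixtures with a common unknown covariance. For every univariate sample with nonzero skewness, EM converges to a saddle point from an open set of starting points. For two components, in any dimension and for almost every sufficiently large sample, EM avoids saddle points almost surely if and only if the directional skewness of the sample has no positive local minimum. For two components and large skewed univariate samples, we compute the limiting probability that EM, started from random labels, converges to the one-component fit, which is a saddle point. This probability can exceed one third for arbitrarily well separated clusters. Finally, we identify the relaxation parameter below which the Kullback proximal algorithm removes these saddle points. For two unequal weights and a univariate Gaussian sample of size $n$, it is of order $n^{-2/3}$.
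\end{abstract}

\section{Introduction}

Fitting a mixture of $K\geq 2$ Gaussian laws with a common covariance to a sample $y_1,\ldots,y_n\in\R^d$ amounts to maximizing
\begin{equation}\label{ml}
l_y(\theta)=\frac1n\sum_{i=1}^n\log g(y_i;\theta),\qquad
g(y;\theta)=\sum_{j=1}^K p_j\,\varphi(y;\mu_j,\Sigma).
\end{equation}
Here $\varphi$ is the Gaussian density, and $\theta=(p,\mu,\Sigma)$ ranges over the set $\Theta$ where the weights $p_j$ are positive with sum one and $\Sigma$ is positive definite. We call {\em saddle point} any stationary point of $l_y$ in $\Theta$ which is not a local maximizer.

The usual method for this problem is the Expectation Maximization (EM) algorithm of Dempster, Laird and Rubin \cite{DLR}. Its general convergence theory \cite{Wu} only gives stationarity of the limit, and Murray \cite{Murray} showed that a special starting point can lead to a saddle. This possibility is generally regarded as harmless. It is asserted in \cite[Section 3]{DLR}, and repeated in \cite[Chapter 3]{MK}, that EM leaves a saddle point after a small random perturbation.

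The assertion has been justified for saddle points where the Hessian has a positive eigenvalue; see \cite{Lee} for general iterations and \cite{Jin} for gradient EM. Global analyses with free weights, such as \cite{XHM} and the recent \cite{Free}, do not estimate the covariance. A different remedy was proposed by Chr\'etien and Hero \cite{CH}. They regard EM as the case $\beta=1$ of the Kullback proximal algorithm and recommend a small relaxation parameter $\beta$ in order to avoid saddle points. Their Corollary 3.2.3 also relies on a direction of positive curvature, which its proof deduces from the Hessian being nonzero. This leaves out the saddle points whose Hessian is nonzero and negative semidefinite.

It is well known that degenerate saddle points can stop an ascent method \cite{AG}, but one expects them to occur only for exceptional data. The goal of this paper is to show that in problem (\ref{ml}) they occur for almost all data, and to determine when they capture the algorithm. The points in question are the {\em one-component fits}, where every $\mu_j$ equals the sample mean and $\Sigma$ equals the sample covariance. Their behavior is governed by the skewness $s(v)$ of the standardized sample in the unit direction $v$, through the condition
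\begin{center}
(S)\quad $s$ has a nondegenerate local minimum on the unit sphere at which $s>0$.
\end{center}
For $d=1$, condition (S) just says that the sample skewness is not zero.

We obtain four results. First, under (S) and for all $K$ and $d$, EM converges to a saddle point from an open set of starting points (Theorem \ref{trap}). For generic data and a largest weight different from $1/2$, a vanishingly small random perturbation of a one-component fit fails with positive probability exactly when (S) holds and that weight exceeds $1/2$ (Theorem \ref{pert}). Second, for $K=2$ and almost every sample of size $n\geq 2\binom{d+4}{4}$, the starting points from which EM converges to a saddle point of any kind form a null set {\em if and only if} (S) fails (Theorem \ref{dich}). Third, let $K=2$ and $d=1$, and let the data come from a law with a finite fifth moment, skewness $\kappa_3\neq0$ and excess kurtosis $\kappa_4$. Then EM started from random labels converges to a one-component fit with a probability tending to
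\begin{equation}\label{formula}
\frac1\pi\arctan\frac{\kappa_4+\sqrt{\kappa_4^2+12\kappa_3^2}}{2|\kappa_3|}
\end{equation}
as $n\to\infty$ (Theorem \ref{labels}). For two widely separated clusters with weights $0.8$ and $0.2$, this is about $0.34$. Fourth, the Kullback proximal algorithm is captured in the same way as long as $\beta$ exceeds a threshold $\beta_c<1$. For two unequal weights and univariate Gaussian samples we find the limit law of $n^{2/3}\beta_c$ (Theorem \ref{thresh}).

Several ingredients have earlier sources. The reduction of the likelihood equations to the parameters of the posterior probabilities goes back to Day \cite{Day}. The role of the third and fourth cumulants near the one-component fit is known in the theory of homogeneity tests \cite{GLL}, and the skew-normal family has a similar singularity \cite{Azz}. Stationary points obtained by duplicating a component are studied in \cite{FAA}. The closest work on EM that we know of is \cite{Dwi}, which establishes slow convergence of a symmetric two-component fit with unknown variance to Gaussian data. Our trapping regions are real analogues of the attracting petals of maps tangent to the identity \cite{Hakim}.

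Section \ref{frame} sets up the algorithms and expands them near the one-component fits. Section \ref{attr} constructs the traps. Section \ref{two} proves the converse for two components. Section \ref{appl} treats random labels and the choice of $\beta$.

\section{The Kullback proximal framework for mixtures}\label{frame}

\subsection{The algorithms and notations}

We write $\E F=\frac1n\sum_iF(y_i)$ and assume throughout that the sample is not contained in a hyperplane. The model and the algorithms are affine equivariant, so we standardize the sample:
$$\E y=0,\qquad \E yy^T=I.$$
The posterior probabilities are $t_j(y;\theta)=p_j\varphi(y;\mu_j,\Sigma)/g(y;\theta)$. For $\beta>0$, the Kullback proximal algorithm \cite{CH00,CH} is
\begin{equation}\label{kp}
\theta^{k+1}\in{\rm argmax}_{\theta\in\Theta}\ l_y(\theta)-\beta I_y(\theta,\theta^k),\qquad
I_y(\theta,\bar\theta)=\E\sum_j t_j(y;\bar\theta)\log\frac{t_j(y;\bar\theta)}{t_j(y;\theta)}.
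\end{equation}
It never decreases $l_y$. For $\beta=1$ it is the EM algorithm, and the unique maximizer is
\begin{equation}\label{em}
p_j^+=\E t_j,\qquad \mu_j^+=\E[t_jy]/p_j^+,\qquad \Sigma^+=I-\sum_jp_j^+\mu_j^+(\mu_j^+)^T .
\end{equation}
A superscript $+$ always denotes the next iterate.

The one-component fits are the points $\theta_p=(p,0,I)$. They are fixed by (\ref{em}) and have a common likelihood $l_0$. For $v\in\R^d$ we set
$$s(v)=\E(v\cdot y)^3,\qquad \kappa(v)=\E(v\cdot y)^4-3|v|^4,\qquad T_v=\E[(v\cdot y)yy^T].$$
Thus $T_vv'=T_{v'}v$ and $\nabla s(v)=3T_vv$. The gradient on a unit sphere is denoted by $\nabla_S$. A unit vector $v$ is critical for $s$ on the sphere if and only if $T_vv=s(v)v$, and the Hessian there is $3(2T_v-s(v)I)$ restricted to $v^\perp$. Hence (S) holds if and only if some unit vector $v$ satisfies
\begin{equation}\label{S}
T_vv=s(v)v,\qquad 2T_v\succ s(v)I .
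\end{equation}
Note that (\ref{S}) implies $s(v)>0$ and $T_v\succ0$.

For $d\geq2$ both alternatives occur on open sets of cubic forms. If $s(v)=\sum_ic_iv_i^3$ with all $c_i\neq0$, as for a law with independent skewed coordinates, then (\ref{S}) holds with $v$ proportional to $(1/c_i)_i$. If $s$ is a nonzero multiple of $\sum_{i\geq2}(v_i^3-3v_iv_1^2)$, then $T_v$ is nonzero and traceless for every unit $v$, so (S) fails for all nearby forms.

\subsection{Reduction to the posterior parameters}

As stressed in \cite{CH}, the map $\theta\mapsto t(\cdot\,;\theta)$ is not injective. We first show that it is injective on a manifold which contains the iterates. Up to a normalizing constant,
$$p_j\varphi(y;\mu_j,\Sigma)\propto\exp\big(a_j+b_j\cdot y+c\cdot y-\tfrac12y^T\Sigma^{-1}y\big),$$
where $a_K=0$, $b_j=\Sigma^{-1}(\mu_j-\mu_K)$ and $c=\Sigma^{-1}\mu_K$. Put $w=(a_j,b_j)_{j<K}\in\R^{(K-1)(d+1)}$. Then $(w,c,\Sigma^{-1})$ are global analytic coordinates on $\Theta$. The $t_j$ depend only on $w$, and
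\begin{equation}\label{breg}
I_y(\theta,\bar\theta)=\Lambda(w)-\Lambda(\bar w)-\nabla\Lambda(\bar w)\cdot(w-\bar w),\qquad
\Lambda(w)=\E\log\sum_je^{a_j+b_j\cdot y}.
\end{equation}
We also write $I_y(w,\bar w)$ for this quantity. Since the sample spans $\R^d$ affinely, $\nabla^2\Lambda$ is positive definite. Let
$$\M=\Big\{\theta\in\Theta:\ \sum_jp_j\mu_j=0,\quad \Sigma=I-\sum_jp_j\mu_j\mu_j^T\Big\}$$
be the set of mixtures which have the same mean and covariance as the sample.

\begin{prop}\label{red}
(i) For each $w$, the likelihood has a unique maximizer in $(c,\Sigma)$. It depends analytically on $w$, and these maximizers form the set $\M$. We denote the maximum by $L(w)$.

(ii) For every $\beta>0$ the step (\ref{kp}) exists, belongs to $\M$, and satisfies
\begin{equation}\label{foc}
\nabla L(w^+)=\beta\big(\nabla\Lambda(w^+)-\nabla\Lambda(w)\big).
\end{equation}

(iii) The EM map $M:w\mapsto w^+$ is an analytic local diffeomorphism. At a fixed point where $\nabla^2L$ has a positive eigenvalue, $DM$ has an eigenvalue larger than one.
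\end{prop}

{\bf Proof}. (i) For fixed $w$, the densities $g$ form a regular exponential family with statistic $(y,yy^T)$. The empirical mean $(0,I)$ of this statistic is interior to its convex support. Therefore the maximizer exists, is unique and nondegenerate, and is characterized by matching these moments \cite{BN}. Analyticity follows from the implicit function theorem.

(ii) On $\M$, let $e$ be a unit eigenvector of $\Sigma$, with eigenvalue $\nu\leq1$. Then
$$1-\nu=\sum_jp_j(e\cdot\mu_j)^2\leq\sum_jp_j\big(e\cdot(\mu_j-\mu_K)\big)^2\leq\nu^2|w|^2 .$$
So $\nu\geq(1+|w|^2)^{-1}$, and $L(w)\leq\frac d2\log(1+|w|^2)$. By (\ref{breg}), $I_y(\cdot,\bar w)$ grows at least linearly. Hence $L-\beta I_y(\cdot,\bar w)$ attains its maximum, and (\ref{foc}) is the first order condition.

(iii) The map is analytic by (\ref{em}). Differentiating (\ref{foc}) gives
$$\big(\nabla^2\Lambda-\nabla^2L\big)(w^+)\,DM(w)=\nabla^2\Lambda(w).$$
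Both factors on the left are thus invertible. The first is positive semidefinite because $w^+$ is a maximizer, so it is positive definite. At a fixed point, the largest eigenvalue of $DM$ is therefore the maximum over $\xi\neq0$ of $\xi^T\nabla^2\Lambda\,\xi/\xi^T(\nabla^2\Lambda-\nabla^2L)\xi$. \hfill$\Box$

\subsection{Expansion near the one-component fits}

\begin{lem}\label{exp}
Let $\theta\in\M$ and $r=\max_j|\mu_j|$. As $r\to0$, locally uniformly in the weights,
\begin{equation}\label{expl}
l_y(\theta)=l_0+\frac16\sum_jp_js(\mu_j)+O(r^4),
\end{equation}
and the EM step satisfies
\begin{equation}\label{expm}
p_j^+=p_j+O(r^3),\qquad
\mu_j^+=\mu_j+\frac12\Big(T_{\mu_j}\mu_j-\sum_ip_iT_{\mu_i}\mu_i\Big)+O(r^3).
\end{equation}
If $s\not\equiv0$, every $\theta_p$ is a saddle point whose Hessian is nonzero and negative semidefinite.
\end{lem}

{\bf Proof}. Let $B=\sum_jp_j\mu_j\mu_j^T$, let $\varphi_0$ be the standard Gaussian density, and let ${\rm He}_m=(-1)^m\nabla^m\varphi_0/\varphi_0$ be the Hermite tensors. Taylor's formula and the heat equation give
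$$\frac{\varphi(y;\mu_j,I-B)}{\varphi_0(y)}=1+\mu_j\cdot y+\frac12\langle\mu_j\mu_j^T-B,{\rm He}_2\rangle
+\frac16\langle\mu_j^{\otimes3}-3\mu_j\otimes B,{\rm He}_3\rangle+O(r^4).$$
When we average with the weights $p_j$, the terms of order one and two cancel:
\begin{equation}\label{herm}
\frac g{\varphi_0}=1+\frac16\sum_jp_j\langle\mu_j^{\otimes3},{\rm He}_3\rangle+O(r^4).
\end{equation}
Since $\E\,{\rm He}_3=\E y^{\otimes3}$, this proves (\ref{expl}). It also shows that
$$t_j/p_j=1+\mu_j\cdot y+\tfrac12\langle\mu_j\mu_j^T-B,yy^T-I\rangle+O(r^3),$$
and substitution in (\ref{em}) gives (\ref{expm}).

By (\ref{expl}) and Proposition \ref{red}(i), the point $\theta_p$ is stationary. Its Hessian is negative semidefinite, and it is negative definite in $(c,\Sigma)$. Now take weights $q$ close to $p$ with $q_1\neq1/2$, and means $\mu_1=(1-q_1)v$ and $\mu_j=-q_1v$ for $j\geq2$. Then
$$l_y-l_0=\tfrac16q_1(1-q_1)(1-2q_1)s(v)+O(|v|^4),$$
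which is positive for suitable arbitrarily small $v$. \hfill$\Box$

\begin{defn}
The critical relaxation parameter of $\theta_p$, whose posterior parameter is denoted by $w_p$, is
$$\beta_c(p)=\sup_{w\neq w_p}\frac{L(w)-l_0}{I_y(w,w_p)}.$$
\end{defn}

Fix $p$. Let $X=\{x\in(\R^d)^K:\sum_jp_jx_j=0\}$, with the inner product $\sum_jp_jx_j\cdot x_j'$, and let
$$C(x)=\frac16\sum_jp_js(x_j),\qquad
(\nabla C(x))_j=\frac12\Big(T_{x_j}x_j-\sum_ip_iT_{x_i}x_i\Big).$$
Near $\theta_p$ we use as coordinates on $\M$ the weights, now called $q$, and the vector $x\in X$ given by $x_j=\mu_j-\sum_ip_i\mu_i$.

\begin{prop}\label{step}
We have $\beta_c(p)<1$. If $\beta<\beta_c(p)$, no sequence (\ref{kp}) converges to $\theta_p$. If $\beta>\beta_c(p)$, the step is unique and analytic near $\theta_p$. In that case, with $e=|x|+|q-p|$,
\begin{equation}\label{norm}
q^+=q+O(|x|^3),\qquad x^+=x+\beta^{-1}\nabla C(x)+O(e|x|^2),\qquad L=l_0+C(x)+O(e|x|^3).
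\end{equation}
\end{prop}

{\bf Proof}. The ratio defining $\beta_c(p)$ tends to zero at $w_p$ by (\ref{expl}). Its upper limit at infinity is at most zero by the proof of Proposition \ref{red}(ii). It is everywhere smaller than one, because $\theta_p$ is the unique solution of the EM step from $\theta_p$. Hence $\beta_c(p)<1$.

If $\theta^k\to\theta_p$, passing to the limit in (\ref{kp}), as in \cite[Theorem 3.2.1]{CH}, gives $l_0\geq L(w)-\beta I_y(w,w_p)$ for all $w$. This means $\beta\geq\beta_c(p)$.

Let $\beta>\beta_c(p)$ and $G=L-l_0-\beta I_y(\cdot,w_p)$. Then $G(w_p)=0$, the matrix $\nabla^2G(w_p)$ is negative definite, and $G(w)\leq-c_0\min(|w-w_p|,|w-w_p|^2)$ for some $c_0>0$. The step from $\bar w$ maximizes $G(w)+\beta(\nabla\Lambda(\bar w)-\nabla\Lambda(w_p))\cdot(w-w_p)$. For $\bar w$ near $w_p$ all maximizers are therefore near $w_p$, and the implicit function theorem gives uniqueness and analyticity.

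The analytic function $L-l_0$ vanishes to third order on $\{x=0\}$, so $\nabla L=O(|x|^2)$ and $\nabla^2L=O(|x|)$. Equation (\ref{foc}) then yields $w^+-w=O(|x|^2)$ and
$$w^+-w=\beta^{-1}\nabla^2\Lambda(w)^{-1}\nabla L(w)+O(|x|^3).$$
Thus, in any analytic chart, the increment is $\beta^{-1}$ times the EM increment up to $O(|x|^3)$. Since $\mu_j=x_j+O(|q-p||x|)$, Lemma \ref{exp} gives (\ref{norm}). \hfill$\Box$

\subsection{Generic samples}

For $z=(u,m)\in\R\times\R^d$ we introduce the quartic form
$$P(z)=-\tfrac13u\,s(m)-\tfrac1{12}\kappa(m).$$
The points $\pm(1,0)$ of the unit sphere of $\R^{1+d}$ are called the poles. The following assumptions are used only where they are explicitly invoked.

\begin{ass}\label{gen}
{\rm (i) The critical points of $s$ on the unit sphere are nondegenerate, and its critical values are nonzero.\\
(ii) The critical points of $P$ on the unit sphere, other than the poles, are nondegenerate.\\
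(iii) For $K=2$, every stationary point of $l_y$ with $\mu_1\neq\mu_2$ has a nonsingular Hessian.}
\end{ass}

Assumption (i) implies that $T_vv\neq0$ for all $v\neq0$.

\begin{lem}\label{generic}
If $n\geq2\binom{d+4}4$, Assumptions \ref{gen} hold for Lebesgue almost every sample in $(\R^d)^n$, taken before standardization.
\end{lem}

{\bf Proof}. The linear map $s\mapsto\nabla s(v)$ is onto when $v\neq0$, and $(s,\kappa)\mapsto\nabla P(u,m)$ is onto when $m\neq0$. By the parametric transversality theorem, (i) and (ii) hold for almost every pair of forms $(s,\kappa)$.

The polynomial map which sends a sample to its moments of orders one to four is a submersion unless some nonconstant polynomial of degree at most four is critical at all the $y_i$. Choosing the points one at a time, we can exclude this with fewer than $\binom{d+4}4$ points. So this map is a submersion almost everywhere. When the first two moments are fixed, $(s,\kappa)$ is an affine bijective function of the other moments. Hence null sets of pairs $(s,\kappa)$ come from null sets of samples.

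For (iii) we use a dimension count in the manner of \cite{Sontag}. Let $D=\dim\Theta$, so that $D\leq\binom{d+4}4$. For $\mu_1\neq\mu_2$ and a unit tangent vector $\xi$, let $f_{\theta,\xi}(y)=\partial_\xi\log g(y;\theta)$. This analytic function of $y$ is not constant. Indeed it has mean zero under $g$, so it would otherwise vanish. But $gf_{\theta,\xi}=\sum_j\partial_\xi(p_j\varphi(\cdot\,;\mu_j,\Sigma))$, and distinct exponentials are linearly independent over the polynomials. Each term of the sum would then vanish, which forces $\xi=0$.

The set of all $(\theta,\xi,y_1,\ldots,y_n)$ such that $\nabla f_{\theta,\xi}(y_i)=0$ for every $i$ is definable in the real exponential field, which is o-minimal \cite{Wilkie}. By the fibre dimension formula \cite[Chapter 4]{vdD}, its dimension is at most $2D-1+n(d-1)<nd$. So it projects to a null set of samples. For any other sample, the derivative of $\nabla l_y(\theta)$ with respect to the sample is onto whenever $\mu_1\neq\mu_2$. Parametric transversality, applied on the open set where this derivative is onto, gives (iii). \hfill$\Box$

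We shall also use the following known result.

\begin{prop}\label{lee}{\rm \cite[Theorem 2]{Lee}}
Let $\Phi$ be a $C^1$ map of a manifold into itself whose differential is everywhere invertible. The points whose orbit converges to a fixed point where $D\Phi$ has an eigenvalue of modulus larger than one form a null set.
\end{prop}

\section{Analysis of the attracting saddle points}\label{attr}

In this section $K$ and $d$ are arbitrary, and the components are numbered so that $p_1=\max_jp_j$.

The mechanism is easiest to see for $K=2$ and $d=1$. By (\ref{expm}), the half difference $m$ of the means then evolves approximately by $m^+=m-(p_1-p_2)s(1)m^2$. If the fitted mixture is skewed to the wrong side, the likelihood is improved by shrinking $m$. It would be improved further by changing the sign of $m$, but steps of order $m^2$ never cross zero. We must control the drift of the weights and, in general, the rotation of the means.

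\subsection{Local maxima of the cubic form}

We call {\em trapping direction} a nondegenerate local maximizer of $C$ on the unit sphere of $X$ at which $C<0$.

\begin{lem}\label{alg}
(i) If $p_1>1/2$ and $v$ satisfies (\ref{S}), then the direction of
\begin{equation}\label{twoval}
x=\big((1-p_1)v,-p_1v,\ldots,-p_1v\big)
\end{equation}
is a trapping direction.

(ii) Let Assumption \ref{gen}(i) hold and let $p_1\neq1/2$. Let $\omega$ be a critical point of $C$ on the unit sphere, with $C(\omega)\leq0$ and a negative semidefinite Hessian. Then $p_1>1/2$, and $\omega$ is one of the directions described in (i).
\end{lem}

{\bf Proof}. The direction of $x\neq0$ is critical if and only if $\nabla C(x)=-\lambda x$ for some $\lambda$, and then $\lambda=-3C(x)/|x|^2$. With $H_j=T_{x_j}+\lambda I$, this condition reads
\begin{equation}\label{pair}
(H_i+H_j)(x_i-x_j)=0\quad\text{for all }i,j.
\end{equation}
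The operator $N=\nabla^2C(x)+\lambda I$ on $X$ has the quadratic form $\sum_jp_j\xi_j^TH_j\xi_j$. At a critical direction $Nx=-\lambda x$, and the restriction of $N$ to $x^\perp$ is $|x|$ times the Hessian on the sphere. For $x$ of the form (\ref{twoval}) with $|v|=1$, condition (\ref{pair}) becomes
\begin{equation}\label{pair2}
(p_1-\tfrac12)T_vv=\lambda v,\qquad\text{so that}\qquad\lambda=(p_1-\tfrac12)s(v).
\end{equation}

(i) Here (\ref{pair2}) holds with $\lambda>0$, and it suffices to show that $N\prec0$. The space $X$ is the sum of $X_1=\{\xi_2=\cdots=\xi_K\}$ and $X_2=\{\xi_1=0\}$, and these subspaces are orthogonal for $N$. On $X_1$ the form is, up to a positive factor, that of the matrix
\begin{equation}\label{X1}
(1-p_1)H_1+p_1H_2=-(p_1-\tfrac12)(2T_v-s(v)I),
\end{equation}
which is negative definite. On $X_2$ it is negative definite because
$$H_2=-p_1T_v+(p_1-\tfrac12)s(v)I\prec\tfrac12(p_1-1)s(v)I\prec0 .$$

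(ii) Let $x$ be a positive multiple of $\omega$. Then $\lambda\geq0$ and $N\preceq0$. We first show that $x$ has the form (\ref{twoval}). This is automatic for $K=2$, so let $K\geq3$. Testing $N$ on the vectors whose only nonzero entries are $\xi_i=\eta/p_i$ and $\xi_j=-\eta/p_j$ gives $H_j/p_j\preceq-H_i/p_i$ for $j\neq i$. Therefore
$$0\preceq\lambda I=\sum_jp_jH_j\preceq\Big(p_i^2-\sum_{j\neq i}p_j^2\Big)\frac{H_i}{p_i}.$$
For $i\geq2$ the bracket is negative, so $H_i\preceq0$. Let $i,j\geq2$ and $\eta=x_i-x_j$. By (\ref{pair}), $\eta^TH_i\eta+\eta^TH_j\eta=0$, and hence $H_i\eta=H_j\eta=0$. Subtracting gives $T_\eta\eta=0$, so $\eta=0$. This proves (\ref{twoval}), and we scale $x$ so that $|v|=1$.

By (\ref{pair2}), $v$ is critical for $s$. So $s(v)\neq0$, and $\lambda=(p_1-\frac12)s(v)>0$. If $K=2$ we already know that $p_1>1/2$. If $K\geq3$, then $0\geq v^TH_2v=-s(v)/2$. In both cases it follows that $p_1>1/2$ and $s(v)>0$. Finally (\ref{X1}) gives $2T_v\succeq s(v)I$, and the inequality is strict since $v$ is nondegenerate. \hfill$\Box$

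\subsection{Saddle points attract open sets}

\begin{thm}\label{trap}
Assume (S). Let $p_1>1/2$ and $\beta>\beta_c(p)$, which includes the EM case $\beta=1$. Then every neighborhood of $\theta_p$ contains a nonempty open subset of $\Theta$ from which the sequence (\ref{kp}) converges to a one-component fit. The limit is a saddle point, and $\max_j|\mu_j^k|$ is of exact order $1/k$.
\end{thm}

{\bf Proof}. Let $\omega^*$ be a trapping direction, which exists by Lemma \ref{alg}(i). Write $x=r\omega$ with $|\omega|=1$, and $e=r+|q-p|$. By (\ref{norm}),
$$r^+=r+\beta^{-1}r^2\big(3C(\omega)+O(e)\big),\qquad
\omega^+=\omega+\beta^{-1}r\big(\nabla_SC(\omega)+O(e)\big).$$
Choose $\eta>0$ and $c_0>0$ such that $C(\omega)\leq-c_0$ and $\langle\nabla_SC(\omega),\omega-\omega^*\rangle\leq-c_0|\omega-\omega^*|^2$ whenever $|\omega-\omega^*|<\eta$. Consider the open subset of $\M$
\begin{equation}\label{U}
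U=\{r>0,\quad e<\rho,\quad|\omega-\omega^*|<\eta\}.
\end{equation}
There are $c_1,c_2>0$ such that, for all small $\rho$, we have on $U$
$$r-c_2r^2\leq r^+\leq r-c_1r^2,\qquad|q^+-q|\leq c_2r^3,$$
$$|\omega^+-\omega^*|\leq(1-c_1r)|\omega-\omega^*|+c_2\rho r .$$
Take $\rho$ so small that $c_2\rho<\min(1/2,c_1,c_1\eta)$. Then $r^+>0$ and $|q^+-q|\leq r-r^+$, so $e^+\leq e$. Moreover $|\omega^+-\omega^*|<\eta$. Thus $U$ is invariant.

Along an orbit in $U$, the increments of $1/r^k$ lie between $c_1$ and $2c_2$, so $r^k$ is of exact order $1/k$. The increments of $q^k$ are summable, so the orbit converges to some $\theta_{p'}$ with $|p'-p|<\rho$. This is a saddle point by Lemma \ref{exp}. Finally, the step is continuous on a neighborhood of $\theta_p$ in $\Theta$. The points of this neighborhood which are sent into $U$ form an open set, and this set contains $U$ when $\rho$ is small. \hfill$\Box$

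\subsection{Random perturbations}

We can now say when the classical advice of perturbing the saddle point works.

\begin{thm}\label{pert}
Let Assumption \ref{gen}(i) hold, and let $p_1\neq1/2$ and $\beta>\beta_c(p)$. Let $\zeta$ be a random vector with a positive density on the tangent space of $\Theta$. As $\epsilon\downarrow0$, the probability that the sequence (\ref{kp}) started at $\theta_p+\epsilon\zeta$ converges to a one-component fit has a limit. This limit is positive if and only if (S) holds and $p_1>1/2$. If $d=1$, $p_1>1/2$ and the perturbations of the $K$ means are exchangeable, the limit equals $1/K$.
\end{thm}

{\bf Proof}. Consider the equation $\dot x=\nabla C(x)$ on $X$. After the time change $d\tau=|x|\,dt$, the direction of $x$ follows the gradient flow of $C$ on the unit sphere. Every bounded interval of $\tau$ corresponds to a bounded interval of $t$ on which the solution exists. Each trajectory on the sphere converges, because $C$ is analytic \cite{Loj}. By Proposition \ref{lee}, applied to the time-one map, the Hessian at the limit is negative semidefinite for almost every initial value.

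Let $\mathcal B$ be the open cone of initial values whose direction tends to a trapping direction. By Lemma \ref{alg}, $\mathcal B$ is nonempty if and only if (S) holds and $p_1>1/2$. By the same lemma, almost every trajectory which starts outside $\mathcal B$ reaches the set $\{C>0\}$.

Fix $\zeta$, let $\zeta_j$ be the perturbation of $\mu_j$, and put $\xi_j=\zeta_j-\sum_ip_i\zeta_i$. The later iterates depend on $\theta^0$ only through $w^0$, so we may replace $\theta^0$ by the corresponding point of $\M$. Its coordinates are $q^0=p+O(\epsilon)$ and $x^0=\epsilon\xi+O(\epsilon^2)$. By (\ref{norm}), $x^k/\epsilon$ follows the Euler scheme for $\dot x=\nabla C(x)$ with step $\epsilon/\beta$ and errors $O(\epsilon^2)$ per step. Let $x(t)$ be the solution starting at $\xi$. Gronwall's lemma gives, for each fixed $t$ in its interval of existence and $k=\lfloor\beta t/\epsilon\rfloor$,
$$x^k/\epsilon\to x(t),\qquad q^k=p+O(\epsilon).$$
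If $\xi\in\mathcal B$, the sequence therefore enters one of the sets (\ref{U}) for all small $\epsilon$, and it converges to a one-component fit. If $C(x(t))>0$ for some $t$, then $l_y(\theta^k)>l_0$ for all small $\epsilon$, and monotonicity excludes such a limit. By dominated convergence the probability tends to ${\sf P}(\xi\in\mathcal B)$.

Now let $d=1$ and $p_1>1/2$. After a reflection of the data, $s(1)>0$. The flow preserves the order of the $x_j$, since they all solve the same scalar nonautonomous equation. In view of (\ref{twoval}), $\xi\in\mathcal B$ therefore requires $\xi_1$ to be the largest entry. Conversely, suppose that $x_1$ is the largest entry of $x\neq0$. Put $A=\sum_{x_j>0}p_jx_j\geq p_1x_1$. The negative entries have total weight at most $1-p_1$, so Jensen's inequality gives
$$\sum_jp_jx_j^3\leq Ax_1^2-\frac{A^3}{(1-p_1)^2}\leq\frac{A^3}{p_1^2}-\frac{A^3}{(1-p_1)^2}<0 .$$
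Such a trajectory never reaches $\{C>0\}$. Hence $\mathcal B$ agrees with $\{\xi_1=\max_j\xi_j\}$ up to a null set, and this event has probability $1/K$. \hfill$\Box$

\section{Analysis of the two-component case}\label{two}

In this section $K=2$ and $\beta=1$. We prove that for generic data, (S) is also necessary for saddle points to attract a set of positive measure. Proposition \ref{lee} says nothing about the one-component fits, since $DM$ is the identity there. Moreover the cubic form $C$ vanishes when the weights are equal, and this case needs a further expansion.

\subsection{Expansion at equal weights}

We use on $\M$ the coordinates $z=(u,m)$, where $u=p_1-p_2$ and $m=(\mu_1-\mu_2)/2$. Thus
$$\mu_1=(1-u)m,\qquad\mu_2=-(1+u)m,\qquad\Sigma=I-(1-u^2)mm^T.$$
Exchanging the labels changes $z$ into $-z$. By (\ref{expm}), locally uniformly in $u\in(-1,1)$,
\begin{equation}\label{um}
u^+=u+O(|m|^3),\qquad m^+=m-uT_mm+O(|m|^3).
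\end{equation}

\begin{lem}\label{quart}
Near $z=0$,
$$z^+=z+\nabla P(z)+O(|m|^3|z|),\qquad L=l_0+P(z)+O(|z|^5).$$
The neighborhood and the constants depend only on $d$ and on a bound for $\E|y|^5$.
\end{lem}

{\bf Proof}. We have $u^+=\E(t_1-t_2)$ and $(1-(u^+)^2)m^+=\E[(t_1-t_2)y]$. At $u=0$, $t_1-t_2=\tanh(\tilde m\cdot y)$ with $\tilde m=m/(1-|m|^2)$. Hence, at $u=0$ and up to $O(|m|^4)$,
$$u^+=-\tfrac13s(m),\qquad m^+=m+|m|^2m-\tfrac13\E[(m\cdot y)^3y]=m-\tfrac1{12}\nabla\kappa(m).$$
Together with (\ref{um}), this shows that $z^+-z-\nabla P(z)$ vanishes to third order on $\{m=0\}$ and that its third derivatives in $m$ vanish at the origin. The first estimate follows.

By (\ref{expl}), $L-l_0=-\frac13u(1-u^2)s(m)+O(|m|^4)$. At $u=0$,
$$L-l_0=-\tfrac12\log(1-|m|^2)-\frac{|m|^2}{1-|m|^2}+\E\log\cosh(\tilde m\cdot y)=-\tfrac1{12}\kappa(m)+O(|m|^5).$$
This gives the second estimate. The two remainders are controlled by the derivatives of $z^+$ of order four and of $L$ of order five. Since $\tanh$ and its derivatives are bounded, these are bounded near the origin in terms of $\E|y|^5$. \hfill$\Box$

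\subsection{Two lemmas on iterations with vanishing steps}

The first lemma is standard in stochastic approximation \cite{Ben}. The second adapts the cone argument of stable manifold theory.

\begin{lem}\label{dir}
Let $F$ be a smooth function on a sphere with finitely many critical points. Let $\omega^{k+1}=\omega^k+h_k(\nabla_SF(\omega^k)+o(1))$ be a sequence on the sphere, where $h_k>0$, $h_k\to0$ and $\sum h_k=\infty$. Then $\omega^k$ converges to a critical point.
\end{lem}

{\bf Proof}. On a compact set without critical points, every late step increases $F$ by at least a constant times $h_k$, and hence by at least a constant times its length. So $F(\omega^k)$ eventually cannot cross downwards a compact interval of regular values, and it converges. Suppose that a noncritical point were a cluster point. The sequence would come close to it infinitely often. Since $\sum h_k=\infty$, it would each time leave a fixed small ball around it, gaining a fixed amount of $F$. This is impossible. Thus the cluster set is finite, and it is a single point because the steps tend to zero. \hfill$\Box$

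\begin{lem}\label{null}
Let $V\subset\R^{n_1}\times\R^{n_2}$ be open and convex, with $n_1\geq1$ and a bounded first projection. Let $h=e^\tau$, where $\tau$ is one of the coordinates. Let $\Phi$ be a $C^1$ map on $V$ such that
$$D\Phi=I+h(A+R),\qquad A={\rm diag}(A_1,A_2).$$
Assume that $A$ is constant and symmetric, that $A_1\succeq aI$ with $a>0$ and $A_2\preceq0$, and that $\|R\|\leq a/8$ and $h\|A\|\leq1$ on $V$. Then the points whose orbit stays in $V$ and satisfies $\inf_k(k+1)h_k>0$ form a null set.
\end{lem}

{\bf Proof}. Let $\Delta=(\Delta_1,\Delta_2)$ be the difference of two such orbits. Integration along the segment between them gives $\Delta^+=\Delta+\bar h(A+\bar R)\Delta$. Here $\|\bar R\|\leq a/8$, and $\bar h$ lies between the values of $h$ at the endpoints, so that $\sum_k\bar h_k=\infty$. If $|\Delta_1|\geq|\Delta_2|$, then
$$|\Delta_1^+|\geq(1+\tfrac34a\bar h)|\Delta_1|,\qquad|\Delta_2^+|\leq(1+\tfrac14a\bar h)|\Delta_1|.$$
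The inequality $|\Delta_1|\geq|\Delta_2|$ therefore persists, and $\Delta_1$ is unbounded unless $\Delta=0$. Since $\Delta_1$ is bounded, any two distinct points of the set satisfy $|\Delta_1|<|\Delta_2|$. So the set lies in a Lipschitz graph over $\R^{n_2}$. \hfill$\Box$

\subsection{A necessary and sufficient condition}

\begin{thm}\label{dich}
Let $K=2$ and let Assumptions \ref{gen} hold, as they do for almost every sample of size $n\geq2\binom{d+4}4$. Let $\mathcal S$ be the set of starting points from which EM converges to a saddle point in $\Theta$. If $s$ has a local minimum on the unit sphere at which $s>0$, then $\mathcal S$ has nonempty interior. Otherwise $\mathcal S$ has Lebesgue measure zero.
\end{thm}

{\bf Proof}. The first statement follows from Theorem \ref{trap}. Assume that (S) fails. By Proposition \ref{red}, null sets of $\M$ have null preimages in $\Theta$ under any number of EM steps. We may thus work on $\M$ and discard any countable union of such preimages.

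At a saddle point with $\mu_1\neq\mu_2$, the Hessian of $l_y$ is nonsingular, so it has a positive eigenvalue. The same holds for $L$, because $L(w)\geq l_y(\theta)$ with equality on $\M$. By Propositions \ref{red}(iii) and \ref{lee}, these saddle points attract a null set. We also discard the orbits which meet $\{m=0\}$. It remains to study the orbits with $m^k\neq0$ and $z^k\to(u^*,0)$, where $|u^*|<1$. Put $F=-s/3$.

{\bf Claim A}. {\em If $|m^k|/|u^k|\to0$, then $u^*\neq0$. With the labels chosen so that $u^*>0$, the direction $\omega^k=m^k/|m^k|$ converges to a critical point $\omega^*$ of $F$ with $F(\omega^*)<0$.}

{\bf Proof of Claim A}. By (\ref{um}) the sign of $u^k$ is eventually constant, say positive. With $h=u|m|$, we have along the orbit
$$|m^+|=|m|\big(1+h(3F(\omega)+o(1))\big),\qquad\omega^+=\omega+h(\nabla_SF(\omega)+o(1)).$$
Since $m^k\to0$, the first relation forces $\sum h_k=\infty$. By Lemma \ref{dir}, $\omega^k$ tends to a critical point $\omega^*$. The value $F(\omega^*)$ is nonzero by assumption, and it cannot be positive since $m^k\to0$. So $|m|-|m^+|$ is eventually at least a constant times $u|m|^2$, which dominates $|u^+-u|=O(|m|^3)$. Summing gives $|u^k-u^*|\leq|m^k|$ for large $k$. This excludes $u^*=0$. \hfill$\Box$

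{\bf Claim B}. {\em The orbits with $u^*\neq0$ start in a null set.}

{\bf Proof of Claim B}. Claim A applies. Since (S) fails, $\omega^*$ is not a local maximizer of $F$, and the spherical Hessian $H$ of $F$ at $\omega^*$ has a positive eigenvalue. Use the coordinates $(\omega,\tau,u)$, where $\tau=\log h$ and the sphere is projected on its tangent space at $\omega^*$. By (\ref{um}),
$$\omega^+=\omega+h\nabla_SF(\omega)+O(h^2),\qquad\tau^+=\tau+3hF(\omega)+O(h^2),\qquad u^+=u+O(h^2).$$
The remainders are analytic in $(\omega,h,u)$, so their derivatives in $(\omega,\tau,u)$ are also $O(h^2)$. The Jacobian of the map is therefore $I+h(A+R)$, where $A={\rm diag}(H,3F(\omega^*),0)$ and $R\to0$ as $(\omega,h,u)\to(\omega^*,0,u^*)$.

Let $A_1$ be the restriction of $H$ to its positive eigenspaces. Lemma \ref{null} applies on the product $V$ of a small ball around $\omega^*$, a half line $\{\tau<\tau_0\}$ and a small interval around $u^*$. Our orbit eventually stays in $V$, and $h^+=h+O(h^2)$ gives $\inf_k(k+1)h_k>0$. There are finitely many $\omega^*$, and countably many such intervals cover $(0,1)$. The claim follows. \hfill$\Box$

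{\bf Claim C}. {\em The orbits with $u^*=0$ start in a null set.}

{\bf Proof of Claim C}. Now let $\sigma=z/|z|$, $h=|z|^2$ and $\tau=\log h$. By Lemma \ref{quart},
$$\sigma^+=\sigma+h\nabla_SP(\sigma)+O(|z|^3),\qquad\tau^+=\tau+8hP(\sigma)+O(|z|^3),$$
with remainders analytic in $(\sigma,|z|)$. Again $\inf_k(k+1)h_k>0$. Near a pole, the $m$-component of $\nabla_SP$ is $-uT_mm+O(|m|^3)$, so the poles are isolated critical points. With Assumption \ref{gen}(ii), $P$ has finitely many critical points on the sphere, and $\sigma^k$ converges to one of them, say $\sigma^*=(\bar u,\bar m)$. Since $z^k\to0$, we have $\lambda=-4P(\sigma^*)\geq0$. By Claim A, $\bar m\neq0$.

The matrix $N=\nabla^2P(\sigma^*)+\lambda I$ satisfies $N\sigma^*=-2\lambda\sigma^*$, and its restriction to $(\sigma^*)^\perp$ is the spherical Hessian $H$ of $P$. Its entries $N_{uu}=\lambda\geq0$ and $N_{mu}=-T_{\bar m}\bar m\neq0$ show that $N$ is not negative semidefinite. So $H$ has a positive eigenvalue. We conclude as in Claim B, with $A={\rm diag}(H,8P(\sigma^*))$. \hfill$\Box$

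Claims B and C complete the proof of the theorem. \hfill$\Box$

\section{Applications}\label{appl}

We now take $K=2$ and $d=1$, and let the sample size grow.

\subsection{Starting EM from random labels}

A common way to start EM is to draw the posterior probabilities at random and to perform one M-step. Let $\varepsilon_1,\ldots,\varepsilon_n$ be i.i.d. with a fixed law on $[-1,1]$ of mean zero and positive variance, independent of the data. We call {\em random label start} the point (\ref{em}) obtained from $t_1(y_i)=(1+\varepsilon_i)/2$. Fair coin flips correspond to $\varepsilon_i=\pm1$.

\begin{thm}\label{labels}
Let the $y_i$ be i.i.d. with a finite fifth absolute moment, skewness $\kappa_3\neq0$ and excess kurtosis $\kappa_4$. As $n\to\infty$, the probability that EM with a random label start converges to a one-component fit tends to (\ref{formula}). With probability tending to one, all the one-component fits are saddle points.
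\end{thm}

{\bf Proof}. The last statement follows from Lemma \ref{exp}. After a reflection we may assume that $\kappa_3>0$. The starting point satisfies $u^0=\frac1n\sum_i\varepsilon_i$ and $(1-(u^0)^2)m^0=\frac1n\sum_i\varepsilon_iy_i$. So $\sqrt n\,z^0$ converges in law to a centered isotropic Gaussian vector. By the extended continuous mapping theorem, it is enough to find the outcome for large $n$ along deterministic sequences such that $s(1)\to\kappa_3$, $\kappa(1)\to\kappa_4$, $\E|y|^5$ is bounded and $\sqrt n\,z^0\to\zeta$, for every $\zeta$ outside a null set. After an exchange of the labels, the second coordinate of $\zeta$ is positive.

By Lemma \ref{quart} there is $\eta\in(0,1)$, independent of large $n$, such that on the wedge $W=\{0<m<\eta u,\ u+m<\eta\}$,
$$0<m^+\leq m-\tfrac12\kappa_3um^2,\qquad|u^+-u|\leq m-m^+ .$$
Then $\eta u-m$ does not decrease and $u+m$ does not increase. So $W$ is invariant, and along an orbit in $W$ the sequence $u^k$ converges to a positive limit and $m^k\to0$.

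By Lemma \ref{quart} and Gronwall's lemma, $\sqrt n\,z^{\lfloor nt\rfloor}$ converges to the solution of $\dot z=\nabla P(z)$ with $z(0)=\zeta$, on its interval of existence. Here $P$ is the limiting form $-\frac1{12}m^3(4\kappa_3u+\kappa_4m)$. As in Theorem \ref{pert}, the direction of $z$ follows the gradient flow of $P$ on the circle. The ratio $\rho=u/m$ satisfies
$$\dot\rho=\tfrac13m^2\big(3\kappa_3\rho^2+\kappa_4\rho-\kappa_3\big).$$
The quadratic on the right has two roots $\rho_-<0<\rho_+$, and
$$\frac1{\rho_+}=\frac{\kappa_4+\sqrt{\kappa_4^2+12\kappa_3^2}}{2\kappa_3}.$$

If $\rho(0)>\rho_+$, the direction tends to the pole $(1,0)$. For large $n$ the EM sequence then enters $W$, and it converges to a one-component fit. If $\rho(0)<\rho_+$, then $\rho$ tends to $\rho_-$. Since $4\kappa_3\rho_-+\kappa_4=\kappa_3(\rho_-+1/\rho_-)<0$, we have $P(z(t))>0$ for some $t$. For large $n$ the likelihood then exceeds $l_0$ at step $\lfloor nt\rfloor$, and the sequence cannot converge to a one-component fit. The sector $\{\rho>\rho_+\}$ occupies the fraction $\pi^{-1}\arctan(1/\rho_+)$ of the half plane $\{m>0\}$, which is (\ref{formula}). \hfill$\Box$

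The theorem covers correctly specified models. For a mixture with weights $\alpha$ and $1-\alpha$ whose separation tends to infinity, $\kappa_3^2$ tends to $(1-2\alpha)^2/(\alpha(1-\alpha))$ and $\kappa_4-\kappa_3^2$ tends to $-2$. For $\alpha=0.2$ the limits are $|\kappa_3|=3/2$ and $\kappa_4=1/4$, and (\ref{formula}) is about $0.34$. The limiting probability tends to $1/2$ as $\alpha\to0$.

\subsection{The choice of the relaxation parameter}

Proposition \ref{step} confirms the recommendation of \cite{CH}: if $s\not\equiv0$, then $\beta_c(p)>0$, and any smaller $\beta$ excludes the limit $\theta_p$. We now compute how small $\beta$ has to be for Gaussian samples. This is the situation met in the bootstrap test of one component against two \cite{McL}, where a captured run wrongly reports a log-likelihood ratio of zero.

\begin{thm}\label{thresh}
Let the $y_i$ be i.i.d. Gaussian, and fix $p$ with $u=p_1-p_2\neq0$. Then, with $Z$ standard Gaussian,
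$$n^{2/3}\beta_c(p)\longrightarrow\Big(\frac{9u^2}{8(1-u^2)}\Big)^{1/3}|Z|^{4/3}\quad\text{in law.}$$
\end{thm}

In particular, let $n^{2/3}\beta_n\to\infty$, as is the case for any constant $\beta$. Then with probability tending to one the sample is such that Theorem \ref{pert} applies, and the failure probability of a small exchangeable perturbation tends to $1/2$.

{\bf Proof}. We first show that
\begin{equation}\label{lr}
\sup_\Theta l_y-l_0=O_P(n^{-1}\log n).
\end{equation}
The left side is affine invariant, so we use the raw $N(0,1)$ sample here. An EM step does not decrease $l_y$, so it suffices to consider the outputs of EM steps. Their means lie in the range of the data. Their variance is at most the sample variance and at least $\frac1{4n}\min_{i<i'\leq3}(y_i-y_{i'})^2$. With probability tending to one, we thus have $|y_i|\leq n$, $|\mu_j|\leq n$ and $n^{-2}\leq\Sigma\leq n$.

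On this range $\log\varphi(y_i;\mu_j,\Sigma)$ has a Lipschitz constant polynomial in $n$. Round $\mu_j$ and $\Sigma$ to a fine grid, and replace the first weight $q_1$ by $\lceil(n-2)q_1\rceil/n$. We obtain a deterministic set of polynomially many parameters $\theta'$, one of which satisfies $g(y_i;\theta')\geq(1-3/n)g(y_i;\theta)$ for all $i$. For each $\theta'$, the likelihood ratio to the true density has expectation one. Markov's inequality and a union bound give (\ref{lr}), because $l_0$ is at least the log-likelihood of the true density.

We return to the standardized sample, and set $\delta=n^{-1/6}\log n$. We have $\nabla^2\Lambda(w_p)=\frac14(1-u^2)I$, and the third derivatives of $\Lambda$ are uniformly $O_P(1)$. Hence
\begin{equation}\label{Iloc}
I_y(w,w_p)=\tfrac18(1-u^2)|w-w_p|^2(1+O_P(\delta))\quad\text{for }|w-w_p|\leq\delta .
\end{equation}
By convexity, $I_y$ is at least of order $\delta^2$ outside this ball. By (\ref{lr}), the exterior of the ball contributes $o_P(n^{-2/3})$ to $\beta_c(p)$.

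Inside the ball, let $(u',m)$ be the coordinates of $w$. Then $m$ and $u'-u$ are $O(\delta)$, and
$$a_1=\log\frac{1+u'}{1-u'}+O(m^2),\qquad b_1=2m+O(|m|^3).$$
So (\ref{Iloc}) gives $I_y\geq\frac12(1-u^2)m^2(1+o_P(1))$, with equality in this form when $u'=u$.

Put $\gamma(u)=-2u(1-u^2)$. By (\ref{herm}), $g/\varphi_0=1+\frac16\gamma(u')m^3{\rm He}_3+O(m^4)$, and all its Taylor coefficients of positive order have mean zero under $\varphi_0$. Since $\int{\rm He}_3^2\,\varphi_0=6$, the Taylor expansion of $\int\varphi_0\log(g/\varphi_0)$ in $m$ starts with $-\frac1{12}\gamma(u')^2m^6$. The coefficients of $L-l_0$ up to order six are obtained by replacing Gaussian moments by empirical ones, which changes them by $O_P(n^{-1/2})$. Those up to order three are given exactly by (\ref{expl}), and the seventh derivative is $O_P(1)$. With $s_n=s(1)=O_P(n^{-1/2})$ and $\gamma=\gamma(u)$, we obtain uniformly in the ball
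$$\frac{L-l_0}{m^2}=\frac{s_n\gamma m}6-\frac{\gamma^2m^4}{12}+O_P(n^{-1/2}\delta^2+\delta^5).$$
The error is $o_P(n^{-2/3})$. The main term is maximal at $\gamma m^3=s_n/2$, and for $u'=u$ this point lies in the ball with probability tending to one. Dividing the maximum by $\frac12(1-u^2)$ gives
$$\beta_c(p)=\Big(\frac{u^2s_n^4}{32(1-u^2)}\Big)^{1/3}+o_P(n^{-2/3}).$$
Since $\sqrt n\,s_n$ converges in law to $\sqrt6\,Z$, the theorem follows. \hfill$\Box$

\section{Conclusions}

For Gaussian mixtures with a common unknown covariance, convergence of EM to a saddle point requires neither special data nor a special starting point. For two components and generic data, it happens with positive probability exactly when the directional skewness has a positive local minimum. In the univariate case, the failure probability of the random label start has an explicit limit in terms of skewness and kurtosis. The Kullback proximal algorithm removes these saddle points below a threshold $\beta_c$, but no fixed relaxation parameter is small enough for all samples.

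For three or more components and $d\geq2$, we proved the necessity of (S) only in the small perturbation sense of Theorem \ref{pert}, and we do not know whether Theorem \ref{dich} extends to that case. We have also not studied the sequences which approach the boundary of $\Theta$.

\begin{thebibliography}{99}

\bibitem{AG} A. Anandkumar and R. Ge, Efficient approaches for escaping higher order saddle points in non-convex optimization, {\em Conference on Learning Theory}, 2016.

\bibitem{Azz} A. Azzalini, A class of distributions which includes the normal ones, {\em Scand. J. Statist.} 12 (1985), 171--178.

\bibitem{BN} O. Barndorff-Nielsen, {\em Information and Exponential Families in Statistical Theory}, Wiley, 1978.

\bibitem{Ben} M. Bena\"{\i}m, Dynamics of stochastic approximation algorithms, {\em S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999, 1--68.

\bibitem{CH00} S. Chr\'etien and A. O. Hero, Kullback proximal algorithms for maximum-likelihood estimation, {\em IEEE Trans. Inform. Theory} 46 (2000), 1800--1810.

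\bibitem{CH} S. Chr\'etien and A. O. Hero, On EM algorithms and their proximal generalizations, {\em ESAIM Probab. Stat.} 12 (2008), 308--326. Numbering as in arXiv:1201.5912.

\bibitem{Day} N. E. Day, Estimating the components of a mixture of normal distributions, {\em Biometrika} 56 (1969), 463--474.

\bibitem{DLR} A. P. Dempster, N. M. Laird and D. B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, {\em J. Roy. Statist. Soc. B} 39 (1977), 1--38.

\bibitem{vdD} L. van den Dries, {\em Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{Dwi} R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu, Sharp analysis of expectation-maximization for weakly identifiable models, {\em AISTATS}, 2020.

\bibitem{FAA} K. Fukumizu, S. Akaho and S. Amari, Critical lines in symmetry of mixture models and its application to component splitting, {\em Advances in Neural Information Processing Systems} 15, 2003.

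\bibitem{Free} {\em Global convergence of EM for univariate Gaussian mixtures with free weights}, preprint, arXiv:2612.34252, 2026.

\bibitem{GLL} B. Goffinet, P. Loisel and B. Laurent, Testing in normal mixture models when the proportions are known, {\em Biometrika} 79 (1992), 842--846.

\bibitem{Hakim} M. Hakim, Analytic transformations of $(\mathbb C^p,0)$ tangent to the identity, {\em Duke Math. J.} 92 (1998), 403--428.

\bibitem{Jin} C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan, Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences, {\em Advances in Neural Information Processing Systems} 29, 2016.

\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, {\em Math. Program.} 176 (2019), 311--337.

\bibitem{Loj} S. {\L}ojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, {\em Seminari di Geometria 1982--1983}, Bologna, 1984, 115--117.

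\bibitem{McL} G. J. McLachlan, On bootstrapping the likelihood ratio test statistic for the number of components in a normal mixture, {\em Appl. Statist.} 36 (1987), 318--324.

\bibitem{MK} G. J. McLachlan and T. Krishnan, {\em The EM Algorithm and Extensions}, Wiley, 1997.

\bibitem{Murray} G. D. Murray, Contribution to the discussion of \cite{DLR}, {\em J. Roy. Statist. Soc. B} 39 (1977), 27--28.

\bibitem{Sontag} E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, {\em J. Nonlinear Sci.} 12 (2002), 553--583.

\bibitem{Wilkie} A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, {\em J. Amer. Math. Soc.} 9 (1996), 1051--1094.

\bibitem{Wu} C. F. J. Wu, On the convergence properties of the EM algorithm, {\em Ann. Statist.} 11 (1983), 95--103.

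\bibitem{XHM} J. Xu, D. Hsu and A. Maleki, Benefits of over-parameterization with EM, {\em Advances in Neural Information Processing Systems} 31, 2018.

\end{thebibliography}
\end{document}
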